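\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\M}{\mathrm{M}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Optimal controls for the 2D constrained Navier-Stokes equations]
{Generic uniqueness and feedback form of optimal controls for the 2D constrained Navier-Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the 2D Navier-Stokes equations constrained to the unit sphere of $L^2$, on the torus or in a smooth bounded domain with no-slip boundary. We minimize the time integral of the enstrophy plus the squared norm of a tangent control. The viscosity, the horizon and the $H^1$ initial state are arbitrary. When no bound is imposed on the control, we obtain a condition that is necessary and sufficient for global optimality. There is an open set of horizons and states on which the optimal control is unique and the value function is real analytic. A trajectory is optimal if and only if it lies in this set at all intermediate times and follows the gradient feedback. For each horizon, this set contains an open dense set of initial states of full Gaussian measure. Existence, first-order conditions and almost everywhere uniqueness also hold under a pointwise bound on the control, which in a bounded domain must be at least an explicit constant. On the torus, uniqueness fails for some initial states, whatever the viscosity, the horizon and the bound.
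\end{abstract}

\maketitle

\section{Introduction}

Smooth solutions of the incompressible Euler equations keep their kinetic energy, while solutions of the Navier-Stokes equations lose it. The constrained Navier-Stokes equations restore the conservation law by projecting the dynamics onto the sphere
\[
\M=\{u\in H:|u|=1\},
\]
where $H$ is the space of square-integrable divergence-free fields. A model of this kind was studied by Caglioti, Pulvirenti and Rousset \cite{CPR}, and constrained heat flows by Rybka \cite{Ry} and by Caffarelli and Lin \cite{CL}. Brze\'zniak, Dhariwal and Mariani \cite{BDM} proved global well-posedness on $\mathbb T^2$ and $\mathbb R^2$. Their argument uses the identity $\ip{B(u)}{Au}=0$, which is lost at a no-slip wall.

This paper concerns the problem of minimizing
\begin{equation}\label{eq:J}
J(y,U)=\frac12\int_0^T|y(t)|_V^2\,dt+\frac12\int_0^T|U(t)|_W^2\,dt
\end{equation}
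subject to
\begin{equation}\label{eq:P}
\begin{cases}
y'+\nu Ay+B(y)-\nu|y|_V^2\,y=U,\qquad y(0)=y_0\in V\cap\M,\\
U(t)\in T_{y(t)}\M,\qquad |U(t)|_W\le R.
\end{cases}
\end{equation}
Here $|y|_V=|\nabla y|$, the control space $W$ is $V$ or $H$, and $0<R\le\infty$.

Satpathi \cite{Sa} introduced this problem on $\mathbb T^2$, with $W=V$ and bounded tangent controls. He treated the existence of an optimal control and derived a first-order necessary condition by the formal Lagrange method. Mohan \cite{Mo} pointed out that the admissible set depends on the state and is not convex. Working on $\mathbb T^2$ with controls in $L^2(0,T;H)$, projected onto the tangent space inside the equation, he proved existence and first-order necessary conditions. Manna, Mohan and Satpathi \cite{MMS} extended this to the Boussinesq system. To our knowledge, no sufficient condition and no uniqueness theorem for optimal controls has been obtained in this setting.

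We work on $\mathbb T^2$ or in a smooth bounded domain with no-slip boundary, for all $\nu,T>0$. In a bounded domain we assume $R\ge R_0$, with $R_0$ given in \eqref{eq:R0}. The words ``almost every'' refer to every nondegenerate Gaussian measure on $V$ (Definition \ref{def:ae}). We prove the following.
\begin{enumerate}
\item An optimal control exists for every $y_0$. Every locally optimal control satisfies a first-order system, which contains a multiplier for the tangency constraint (Theorems \ref{thm:exist} and \ref{thm:first}).
\item The optimal control is unique for almost every $y_0$ (Theorem \ref{thm:unique}).
\item Let $R=\infty$. For almost every $y_0$, the first- and second-order necessary conditions together are sufficient for local optimality (Theorem \ref{thm:second}).
\item Let $R=\infty$. The value function is real analytic on an open set $\GG$ of horizons and states. For \emph{every} $y_0$, an admissible pair is globally optimal if and only if it lies in $\GG$ for $0<t<T$ and obeys the gradient feedback law. For each $T$, the set $\GG$ contains almost every $y_0$. This is the main result, Theorem \ref{thm:main}. For almost every $y_0$, only a locally finite set of horizons is exceptional (Theorem \ref{thm:tame}).
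\item On $\mathbb T^2$, for all $\nu,T,R$, there are initial states with several optimal controls, and for them the first-order condition is not sufficient for global optimality (Theorem \ref{thm:sharp}).
\end{enumerate}
Optimal controls turn out to be continuous with values in $W$. Hence the case $R=\infty$ also solves the problem over all bounded tangent controls. In a bounded domain we do not prove that every control produces a global solution. We use instead the fact that a finite cost excludes blow-up, a device familiar from three-dimensional flow control \cite{Fu}.

The principle that optimal trajectories avoid the singularities of the value function is classical in finite dimensions \cite{Fl,CS}. Its use for parabolic systems, through a uniqueness theorem of Lions-Malgrange type \cite{LM}, appears in \cite{CT} and, for mean field control, in \cite{BC,CSo}. We follow that strategy. The transversality argument goes back to Smale \cite{Sm}; see \cite{Jo} for measure-theoretic versions. For subanalytic sets in variational problems see \cite{Ta}.

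Three points are specific to \eqref{eq:P}. First, we adapt the projection of \cite{Mo} to the metric of $W$, which turns \eqref{eq:P} into an equivalent problem with a fixed convex control set. Second, the value function determines only the tangential part of the adjoint state, so we derive a closed equation for that part. Third, the state and adjoint equations are coupled at the highest order and have coefficients that are only square integrable in time. Section \ref{sec:lin} proves unique continuation for such systems. Sections \ref{sec:ex} and \ref{sec:map} treat the state equation and the solution mapping, and Section \ref{sec:opt} contains the results listed above.

\section{Constrained Navier-Stokes equation}

\subsection{General notations}
Let $\Omega$ be $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ or a bounded domain of $\mathbb R^2$ with $C^\infty$ boundary. Consider the smooth divergence-free fields that have zero mean, in the first case, or compact support, in the second. Their closures in $L^2$ and $H^1$ are $H$ and $V$. We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the product and norm of $H$, and $\ip uv_V=\ip{\nabla u}{\nabla v}$.

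The Stokes operator $A$ is positive and self-adjoint with compact inverse, $D(A^{1/2})=V$, and $|Au|$ is equivalent to the $H^2$ norm on $D(A)=V\cap H^2$; see \cite{Te}. Let $\lambda_1$ be its first eigenvalue and $e_1\in\M$ a corresponding eigenfunction, which is smooth up to the boundary. Fix $\nu>0$ and $\sigma\in\{0,1\}$, and put
\[
W=D(A^{\sigma/2}),\qquad \UU=L^2(0,T;W),\qquad X_T=H^1(0,T;H)\cap L^2(0,T;D(A)),
\]
with $|g|_W=|A^{\sigma/2}g|$. The space $X_T$ embeds continuously in $C([0,T];V)$, and compactly in $L^2(0,T;V)\cap C([0,T];H)$ \cite{Si}. Analytic always means real analytic.

\begin{definition}\label{def:ae}
A property holds for \emph{almost every} $y_0\in V\cap\M$ if, for every Gaussian measure $\gamma$ on $V$ with injective covariance, it holds at $y_0=u/|u|$ for $\gamma$-almost every $u$.
\end{definition}

Such measures have full support, so the property then holds on a dense subset of $V\cap\M$.

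\subsection{Operators and their properties}
Let $b(u,v,w)=\int_\Omega(u\cdot\nabla)v\cdot w\,dx$. On $V$ we have $b(u,v,w)=-b(u,w,v)$. Define
\[
\ip{B(u,v)}{w}=b(u,v,w),\qquad \ip{B^*(u,v)}{w}=b(u,w,v)+b(w,u,v),
\]
and $B(u)=B(u,u)$. Thus $B^*(u,v)$ is the Leray projection of $-(\nabla v+\nabla v^{\top})u$. Ladyzhenskaya's inequality and the embedding $H^2\subset L^\infty$ give, for $u,v\in D(A)$,
\begin{align}
|B(u)|&\le C|u|^{1/2}|u|_V|Au|^{1/2},\label{eq:B1}\\
|B(u,v)|+|B^*(u,v)|&\le C\min\{|u|_V|Av|,\ |Au||v|_V\}.\label{eq:B2}
\end{align}
On $\mathbb T^2$ one also has $\ip{B(u)}{Au}=0$ \cite{BDM}.

The tangent space at $y\in\M$ is $T_y\M=\{v\in H:\ip vy=0\}$. For $y\in H\setminus\{0\}$ and $g\in W$ set
\[
m(y)=\frac{A^{-\sigma}y}{\ip{A^{-\sigma}y}{y}},\qquad \Pi_yg=g-\ip gy\,m(y).
\]

\begin{lemma}\label{lem:Pi}
\begin{enumerate}
\item[(i)] $\Pi_y$ is the $W$-orthogonal projection onto $\{h\in W:\ip hy=0\}$.
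\item[(ii)] If $p\in H$, $\ip py=0$ and $\Pi_yA^{-\sigma}p=0$, then $p=0$.
\item[(iii)] On $O_K=\{y\in V:|y|_V\le K,\ |y|\ge\frac12\}$, the map $m:H\setminus\{0\}\to W$ and each of its derivatives are bounded and Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\ip{m(y)}y=1$, and $\ip h{m(y)}_W$ is a multiple of $\ip hy$. This gives (i). In (ii), $A^{-\sigma}p$ is parallel to $m(y)$, so $p$ is both parallel and orthogonal to $y$. For (iii), $m$ is a bounded linear map divided by a bounded quadratic form. The form is bounded below on $O_K$, since $|y|^4\le\ip{A^{-\sigma}y}y\,|y|_W^2$.
\end{proof}

\subsection{The controlled model}
Throughout the paper $0<R\le\infty$. If $\Omega\ne\mathbb T^2$, we assume in addition that
\begin{equation}\label{eq:R0}
R\ge R_0:=\lambda_1^{\sigma/2}L,\qquad L:=1+\nu\lambda_1+\|\nabla e_1\|_{L^\infty}.
\end{equation}
A pair $(y,U)\in X_T\times\UU$ is \emph{admissible} if $y$ takes values in $\M$ and \eqref{eq:P} holds for almost every $t$. It is \emph{optimal} if it minimizes $J$ among admissible pairs. It is \emph{locally optimal} if it does so among those whose control lies in some $\UU$-neighbourhood of $U$.

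To remove the tangency constraint, we use the equation
\begin{equation}\label{eq:S}
y'+\nu Ay=N(y,g):=-B(y)+\nu|y|_V^2\,y+\Pi_yg,\qquad y(0)=y_0,
\end{equation}
and the closed convex set $\KK=\{g\in\UU:|g(t)|_W\le R\text{ a.e.}\}$. A solution of \eqref{eq:S} on $[0,\tau]$ is understood to belong to $X_\tau$ and to vanish at no time. An admissible pair solves \eqref{eq:S} with $g=U$.

\section{Existence and uniqueness}\label{sec:ex}

The map $z\mapsto(z'+\nu Az,z(0))$ is an isomorphism from $X_T$ onto $L^2(0,T;H)\times V$, and
\begin{equation}\label{eq:stokes}
\frac d{dt}|z|_V^2+\nu|Az|^2\le\frac1\nu|z'+\nu Az|^2 .
\end{equation}
By \eqref{eq:B2} and Lemma \ref{lem:Pi}, for $y,\tilde y\in O_K\cap D(A)$,
\begin{equation}\label{eq:Nlip}
|N(y,g)-N(\tilde y,\tilde g)|\le C_K\big(1+|Ay|+|A\tilde y|+|g|_W\big)|y-\tilde y|_V+C|g-\tilde g|_W .
\end{equation}
The local theory is similar to that of \cite{BDM}.

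\begin{lemma}\label{lem:local}
Let $y_0\in V\cap\M$ and $g\in\UU$. Then \eqref{eq:S} has a unique maximal solution. It stays on $\M$ and satisfies
\begin{equation}\label{eq:apriori}
|y(t)|_V^2+\nu\int_0^t|Ay|^2\le\Big(|y_0|_V^2+C\int_0^t|g|_W^2\Big)\exp\Big(C\int_0^t|y|_V^2\Big),
\end{equation}
where $C=C(\Omega,\nu)$. Either $y\in X_T$, or $y$ is defined on $[0,T^*)$ with $T^*\le T$ and $\int_0^{T^*}|y|_V^2=\infty$.
\end{lemma}

\begin{proof}
Put $y^0(t)=e^{-\nu tA}y_0$. Consider the ball
\[
\sup_{[0,\tau]}|z|_V+|Az|_{L^2(0,\tau;H)}\le\rho
\]
of $C([0,\tau];V)\cap L^2(0,\tau;D(A))$. Map $z$ to the solution $\hat z$ of $\hat z'+\nu A\hat z=N(y^0+z,g)$, $\hat z(0)=0$. For small $\rho$ and $\tau$, the function $y^0+z$ stays in a fixed $O_K$. By \eqref{eq:stokes} and \eqref{eq:Nlip}, the Lipschitz constant of the map is at most
\[
C\big(\tau^{1/2}+\rho+|Ay^0|_{L^2(0,\tau;H)}+|g|_{L^2(0,\tau;W)}\big).
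\]
The image of $0$ tends to $0$ with $\tau$. Choosing first $\rho$ and then $\tau$ small, we obtain a contraction of the ball. Uniqueness follows from \eqref{eq:stokes}, \eqref{eq:Nlip} and Gronwall's inequality.

Testing \eqref{eq:S} with $y$ gives $(|y|^2-1)'=2\nu|y|_V^2(|y|^2-1)$, so $|y|=1$. Then \eqref{eq:B1} gives $|\ip{B(y)}{Ay}|\le C|y|_V|Ay|^{3/2}$. Testing with $Ay$ and using Young's inequality, we find
\[
\frac d{dt}|y|_V^2+\nu|Ay|^2\le C|y|_V^4+C|g|_W^2 ,
\]
which implies \eqref{eq:apriori}. If $\int_0^{T^*}|y|_V^2<\infty$, then \eqref{eq:apriori} and \eqref{eq:S} show that $y\in X_{T^*}$. So $y(T^*)\in V\cap\M$ exists, and the solution can be continued unless $T^*=T$.
\end{proof}

\begin{lemma}\label{lem:feas}
For all $T>0$ and $y_0\in V\cap\M$ there is $g\in\KK$ whose solution belongs to $X_T$.
\end{lemma}

\begin{proof}
On $\mathbb T^2$ take $g=0$. Then $\frac d{dt}|y|_V^2=-2\nu(|Ay|^2-|y|_V^4)\le0$, and Lemma \ref{lem:local} applies.

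In a bounded domain choose the sign of $e_1$ so that $\ip{y_0}{e_1}\ge0$, and take $g=Le_1$. This control lies in $\KK$ by \eqref{eq:R0}. The $C^1$ function $\alpha=\ip y{e_1}$ satisfies $|\alpha|\le1$ and
\[
\alpha'=\nu(|y|_V^2-\lambda_1)\alpha+b(y,e_1,y)+L\ip{\Pi_ye_1}{e_1}.
\]
Here $|b(y,e_1,y)|\le\|\nabla e_1\|_{L^\infty}$. For both values of $\sigma$ we have $\lambda_1^\sigma\ip{A^{-\sigma}y}y\ge\max\{\alpha^2,\lambda_1|y|_V^{-2}\}$. Therefore
\[
\ip{\Pi_ye_1}{e_1}=1-\frac{\alpha^2}{\lambda_1^\sigma\ip{A^{-\sigma}y}y}\ge\max\Big\{0,\ 1-\frac{\alpha^2|y|_V^2}{\lambda_1}\Big\}.
\]
Whenever $0\le\alpha\le\alpha_*:=\nu\lambda_1/L$, it follows that
\[
\alpha'\ge1+\alpha|y|_V^2\,(\nu-L\alpha/\lambda_1)\ge1 .
\]
Hence $\alpha(t)\ge\min\{t,\alpha_*\}$. At all times we also have $\nu\alpha|y|_V^2\le\alpha'+L$. Thus $\int|y|_V^2$ cannot diverge at a finite positive time.
\end{proof}

\subsection{Passage to the limit}
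We collect the data in the parameter
\[
\theta=(T,u)\in\Theta:=(0,\infty)\times(V\setminus\{0\}),\qquad y_0=u/|u| .
\]
When $T$ varies, functions on $(0,T)$ are identified with functions on $(0,1)$ by rescaling time. Then $\UU$, $\KK$ and $X_T$ do not depend on $T$, and \eqref{eq:S} reads
\begin{equation}\label{eq:resc}
y'+T\big(\nu Ay-N(y,g)\big)=0,\qquad y(0)=u/|u| .
\end{equation}

\begin{lemma}\label{lem:limit}
Let $\theta_n\to\theta$ in $\Theta$ and $g_n\rightharpoonup g$ in $\UU$. Suppose that the corresponding solutions $y_n$ exist on the whole interval and are bounded in $L^2(0,1;V)$. Then $(y_n)$ is bounded in $X_1$. The solution $y$ for $(\theta,g)$ exists on the whole interval, and $y_n\to y$ in $L^2(0,1;V)\cap C([0,1];H)$.
\end{lemma}

\begin{proof}
The bound follows from \eqref{eq:apriori}, \eqref{eq:B2} and \eqref{eq:resc}. A subsequence converges to some $y$, weakly in $X_1$ and strongly in $L^2(0,1;V)\cap C([0,1];H)$. In particular $|y|=1$. Along it, $B(y_n)\to B(y)$ in $L^1(0,1;V')$, $|y_n|_V^2y_n\to|y|_V^2y$ in $L^1(0,1;H)$, and $\Pi_{y_n}g_n\rightharpoonup\Pi_yg$ in $\UU$. So $y$ solves \eqref{eq:resc}. By uniqueness the whole sequence converges.
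\end{proof}

\section{Linearized equations}\label{sec:lin}

\begin{lemma}\label{lem:lin}
Let $Q(t):V\to H$ be strongly measurable linear operators with $\|Q(t)\|\le a(t)$, where $a\in L^2(0,T)$. For $f\in L^2(0,T;H)$ and $z_0\in V$, the problem
\[
z'+\nu Az=Qz+f,\qquad z(0)=z_0,
\]
has a unique solution in $X_T$. It satisfies $|z|_{X_T}\le C(|z_0|_V+|f|_{L^2(0,T;H)})$, where $C$ depends on $Q$ only through an upper bound for $|a|_{L^2}$.
\end{lemma}

\begin{proof}
On an interval $I$ we have $|Qz|_{L^2(I;H)}\le|a|_{L^2(I)}\sup_I|z|_V$. By \eqref{eq:stokes}, the contraction principle in $C(I;V)$ applies when $\int_Ia^2\le\nu/4$. At most $1+4|a|_{L^2}^2/\nu$ such intervals cover $[0,T]$.
\end{proof}

The next result concerns a forward equation coupled to a backward one, with both data given at the same time. Its proof is a variant of the Carleman argument of \cite{LM}.

\begin{theorem}[Unique continuation]\label{thm:uc}
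Let $z,r\in X_T$ and $a\in L^2(0,T)$ satisfy
\begin{equation}\label{eq:uc}
|z'+\nu Az|+|-r'+\nu Ar-Az|\le a(t)\big(|z|_V+|r|_V\big)\quad\text{a.e.}
\end{equation}
If $z(s)=r(s)=0$ for some $s\in[0,T]$, then $z=r=0$ on $[0,T]$.
\end{theorem}

\begin{proof}
We first remove the term $Az$. For $q=r-z/(2\nu)$,
\[
-q'+\nu Aq=(-r'+\nu Ar-Az)+\frac1{2\nu}(z'+\nu Az).
\]
Let $w=(z,q)$ and $\mathcal A=\operatorname{diag}(\nu A,-\nu A)$. Expand $w$ in an orthonormal eigenbasis of $\mathcal A$, with eigenvalues $\mu_i$, and put
\[
[w]^2=\sum_i|\mu_i|w_i^2=\nu\big(|z|_V^2+|q|_V^2\big).
\]
After enlarging $a$, we have $a\ge1$ and $|w'+\mathcal Aw|\le a[w]$.

Let $s<s_1<s_2\le T$ with $\int_s^{s_2}a^2\le\frac18$. All integrals below are over $(s,s_2)$. For $k>0$ define $\varphi$ by
\[
\varphi(s_1)=0,\qquad\varphi'(t)=-k\exp\Big(-8\int_s^ta^2\Big),
\]
so that $\varphi''=8a^2|\varphi'|$. Take $\mu\in\mathbb R$ and a scalar function $\psi\in H_0^1(s,s_2)$. Put $v=e^\varphi\psi$ and $\beta=\mu-\varphi'$. An integration by parts gives
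\[
I:=\int e^{2\varphi}(\psi'+\mu\psi)^2=\int(v'+\beta v)^2=\int\big(v'^2+\beta^2v^2+\varphi''v^2\big).
\]
The function $|\beta|v^2$ is absolutely continuous and vanishes at $s$. Hence
\[
\sup|\beta|v^2\le\int\big(\varphi''v^2+2|\beta||v||v'|\big)\le I .
\]
Since $|\mu|\le|\beta|+|\varphi'|$, we obtain
\begin{equation}\label{eq:carl}
\int e^{2\varphi}a^2|\mu|\psi^2\le I\int a^2+\frac18\int\varphi''v^2\le\frac I4 .
\end{equation}

Let $\chi$ be smooth, with $\chi=1$ on $[s,s_1]$ and $\chi(s_2)=0$. Apply \eqref{eq:carl} with $\psi=\chi w_i$ and $\mu=\mu_i$, and sum over $i$:
\[
\int e^{2\varphi}a^2[\chi w]^2\le\frac14\int e^{2\varphi}\big(a[\chi w]+|\chi'||w|\big)^2 .
\]
Absorbing the first term on the right, and using $\varphi\le0$ on the support of $\chi'$, we get
\[
\int e^{2\varphi}a^2[\chi w]^2\le\int|\chi'|^2|w|^2 .
\]
As $k\to\infty$, $\varphi\to+\infty$ on $[s,s_1)$. So $w=0$ on $[s,s_1]$, and hence on $[s,s_2]$. Finitely many such steps reach $T$. Reversing time replaces $\mathcal A$ by $-\mathcal A$, and the same argument gives $w=0$ on $[0,s]$.
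\end{proof}

\section{The control-to-state mapping}\label{sec:map}

\begin{definition}[Solution mapping]
Let $\DD$ be the set of $(\theta,g)\in\Theta\times\UU$ for which \eqref{eq:S} has a solution $y\in X_T$. On $\DD$ we write $y=S(\theta,g)$ and $j(\theta,g)=J(y,g)$. Outside $\DD$ we set $j=+\infty$.
\end{definition}

\subsection{Continuity and differentiability}
The derivative of $N$ with respect to $y$, and its formal adjoint in $H$, are
\begin{align*}
N_yz&=-B(y,z)-B(z,y)+\nu|y|_V^2z+2\nu\ip yz_Vy-\ip gz\,m(y)-\ip gy\,m'(y)z,\\
N_y^*\lambda&=-B^*(y,\lambda)+\nu|y|_V^2\lambda+2\nu\ip\lambda yAy-\ip\lambda{m(y)}g-\ip gy\,m'(y)^*\lambda .
\end{align*}
Along a solution, both map $V$ to $H$ with norm at most $C(1+|Ay|+|g|_W)$. This function belongs to $L^2(0,T)$, so Lemma \ref{lem:lin} applies to both.

\begin{lemma}\label{lem:S}
The set $\DD$ is open, and $S$ and $j$ are analytic on it.
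\end{lemma}

\begin{proof}
Regard \eqref{eq:resc} as an equation with values in $L^2(0,1;H)\times V$, for $y$ in the open set of elements of $X_1$ that vanish at no time. It is built from bounded multilinear maps, the map $u\mapsto u/|u|$, and inversion in the Banach algebra $C[0,1]$. It is therefore analytic in $(\theta,g,y)$. Its derivative in $y$ is an isomorphism by Lemma \ref{lem:lin}. The analytic implicit function theorem and uniqueness give the claim.
\end{proof}

Obtaining analyticity in time by rescaling is a standard device; see \cite{An}.

\subsection{The adjoint state}
For $(\theta,g)\in\DD$ and $y=S(\theta,g)$, let $\lambda\in X_T$ solve
\begin{equation}\label{eq:lambda}
-\lambda'+\nu A\lambda-N_y^*\lambda=Ay,\qquad\lambda(T)=0,
\end{equation}
and let $p=\lambda-\ip\lambda y\,y$ be its tangential part. Lemma \ref{lem:lin}, with time reversed, gives existence and uniqueness of $\lambda$. As in Lemma \ref{lem:S}, the functions $\lambda,p\in X_T$ depend analytically on $(\theta,g)$.

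\begin{lemma}\label{lem:adj}
The gradient of $j$ with respect to $g\in\UU$, and its derivative with respect to $u$, are
\begin{equation}\label{eq:grad}
G(\theta,g)=g+\Pi_yA^{-\sigma}p,\qquad D_uj(\theta,g)\zeta=|u|^{-1}\ip{p(0)}\zeta .
\end{equation}
The Hessian $\HH=D_gG$ is self-adjoint, and $\HH-I$ is compact. Moreover,
\begin{equation}\label{eq:p}
-p'+\nu Ap-Ay=F(y,p,g),
\end{equation}
where
\begin{align*}
F(y,p,g)={}&-B^*(y,p)+\nu|y|_V^2p-\ip p{m(y)}g-\ip gy\,m'(y)^*p\\
&+\big(\ip{B(y)+\Pi_yg}p-|y|_V^2\big)y .
\end{align*}
\end{lemma}

\begin{proof}
Fix $T$. The derivative $z$ of $S$ in the direction $(\zeta,h)\in V\times\UU$ solves
\[
z'+\nu Az=N_yz+\Pi_yh,\qquad z(0)=|u|^{-1}\big(\zeta-\ip\zeta{y_0}y_0\big).
\]
Testing \eqref{eq:lambda} with $z$ gives
\[
\int_0^T\ip yz_V=\ip{\lambda(0)}{z(0)}+\int_0^T\ip\lambda{\Pi_yh}.
\]
The first term on the right is $|u|^{-1}\ip{p(0)}\zeta$. By Lemma \ref{lem:Pi}(i),
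\[
\ip\lambda{\Pi_yh}=\ip p{\Pi_yh}=\ip{\Pi_yA^{-\sigma}p}h_W .
\]
This proves \eqref{eq:grad}.

Let $(z,r)\in X_T^2$ be the derivative of $(y,p)$ in the direction $(0,h)$. Then
\begin{equation}\label{eq:hess}
\HH h=h+\Pi_yA^{-\sigma}r+(D\Pi_y\,z)A^{-\sigma}p .
\end{equation}
The last two terms are bounded in $W$ by $C(|z(t)|+|r(t)|)$. Since $X_T$ embeds compactly in $C([0,T];H)$, the operator $\HH-I$ is compact. Self-adjointness is the symmetry of the second derivative.

To prove \eqref{eq:p}, differentiate the identity $\ip{N(y,g)}y=\nu|y|_V^2|y|^2$ with respect to $y$. At $|y|=1$ this gives $N_y^*y+N=2\nu Ay+2\nu|y|_V^2y$. Hence, by \eqref{eq:S},
\begin{equation}\label{eq:normal}
-y'+\nu Ay-N_y^*y=-2\nu|y|_V^2\,y .
\end{equation}
So the operator on the left of \eqref{eq:lambda} maps scalar multiples of $y$ to scalar multiples of $y$. Consequently
\[
-p'+\nu Ap-N_y^*p=Ay+\kappa(t)y
\]
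for some scalar function $\kappa$. Take the product with $y$. We have $-\ip{p'}y=\ip p{y'}$ because $\ip py=0$. Also $N_yy=-2B(y)+3\nu|y|_V^2y$, because $\Pi_y$ is homogeneous of degree zero in $y$. Thus
\[
|y|_V^2+\kappa=\ip p{N-N_yy}=\ip p{B(y)+\Pi_yg}.
\]
Inserting $\kappa$, and using $\ip py=0$ in the formula for $N_y^*p$, gives \eqref{eq:p}.
\end{proof}

\section{The optimal control problem}\label{sec:opt}

Let $g\in\KK$, $(\theta,g)\in\DD$ and $y=S(\theta,g)$. By Lemma \ref{lem:Pi}(i), the pair $(y,\Pi_yg)$ is admissible and
\begin{equation}\label{eq:equiv}
j(\theta,g)=J(y,\Pi_yg)+\tfrac12|g-\Pi_yg|_\UU^2 .
\end{equation}
Conversely, $J(y,U)=j(\theta,U)$ for every admissible pair. Hence the optimal controls are exactly the minimizers of $j(\theta,\cdot)$ over $\KK$. The map $g\mapsto\Pi_{S(\theta,g)}g$ is continuous and fixes admissible controls. So \eqref{eq:equiv} also shows that an admissible control is locally optimal if and only if it is a local minimizer of $j(\theta,\cdot)$ over $\KK$. The \emph{value function} is
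\[
\Phi(\theta)=\inf_{g\in\KK}j(\theta,g).
\]

\subsection{Existence of solutions}

\begin{theorem}\label{thm:exist}
An optimal pair exists for every $\theta\in\Theta$, and $\Phi$ is continuous. If $\theta_n\to\theta$, $g_n\in\KK$ and $j(\theta_n,g_n)-\Phi(\theta_n)\to0$, then a subsequence of $(g_n)$ converges strongly in $\UU$ to an optimal control for $\theta$.
\end{theorem}

\begin{proof}
The function $\Phi$ is finite by Lemma \ref{lem:feas} and upper semicontinuous by Lemma \ref{lem:S}. Take $(\theta_n,g_n)$ as in the statement. The costs are bounded, so a subsequence of $(g_n)$ converges weakly to some $g\in\KK$. By Lemma \ref{lem:limit}, $(\theta,g)\in\DD$ and the first term of the cost converges. Hence
\[
\Phi(\theta)\le j(\theta,g)\le\liminf j(\theta_n,g_n)\le\limsup j(\theta_n,g_n)\le\Phi(\theta).
\]
So $g$ is optimal, and the norms of $g_n$ converge to that of $g$. The convergence is therefore strong. Since the argument applies to every subsequence, $\Phi(\theta_n)\to\Phi(\theta)$. Existence is the case $\theta_n=\theta$.
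\end{proof}

In particular, the set $\mathcal O(\theta)$ of optimal controls is compact, and each of its neighbourhoods contains $\mathcal O(\theta')$ for all $\theta'$ near $\theta$.

\subsection{Lagrange functional}
We attach a multiplier to the equation and another to the tangency constraint:
\begin{align*}
\mathcal L(y,U,\lambda,\mu)=J(y,U)&-\int_0^T\ip{y'+\nu Ay+B(y)-\nu|y|_V^2y-U}\lambda\,dt\\
&-\int_0^T\mu\ip Uy\,dt .
\end{align*}
The last term, which is absent from \cite{Sa}, accounts for the dependence of $T_y\M$ on $y$.

\subsection{First order necessary optimality conditions}
Let $P_R$ be the metric projection of $W$ onto its closed ball of radius $R$. Thus $P_Rv=v/\max\{1,|v|_W/R\}$, and $P_\infty$ is the identity. We call $g$ an \emph{extremal} for $\theta$ if $(\theta,g)\in\DD$ and
\begin{equation}\label{eq:ext}
g(t)=P_R\big(-\Pi_{y(t)}A^{-\sigma}p(t)\big)\quad\text{a.e.}
\end{equation}
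An extremal is tangent and belongs to $C([0,T];W)$. For $R=\infty$, condition \eqref{eq:ext} says that $G(\theta,g)=0$.

\begin{theorem}[Necessary condition]\label{thm:first}
Let $(y,U)$ be locally optimal. Then $U$ is an extremal. With $\lambda$ given by \eqref{eq:lambda} and $\mu=\ip\lambda{m(y)}$, we have
\begin{align*}
\mathcal L_y(y,U,\lambda,\mu)w&=0&&\text{for all }w\in X_T\text{ with }w(0)=0,\\
\mathcal L_U(y,U,\lambda,\mu)(g-U)&\ge0&&\text{for all }g\in\KK .
\end{align*}
\end{theorem}

\begin{proof}
Since $\DD$ is open and $\KK$ is convex, $\ip{G(\theta,U)}{g-U}_\UU\ge0$ for all $g\in\KK$. By \eqref{eq:grad}, this says that $U$ is the projection of $-\Pi_yA^{-\sigma}p$ onto $\KK$, which is \eqref{eq:ext}. Next,
\[
\Pi_yA^{-\sigma}p=\Pi_yA^{-\sigma}\lambda=A^{-\sigma}(\lambda-\mu y),
\]
so $\mathcal L_Uh=\ip{G(\theta,U)}h_\UU$. Finally, since $\ip Uy=0$,
\[
\mathcal L_yw=\int_0^T\ip yw_V-\int_0^T\ip{w'+\nu Aw-N_yw}\lambda ,
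\]
and this vanishes by \eqref{eq:lambda}.
\end{proof}

\begin{lemma}\label{lem:rigid}
Fix $T$ and $s\in[0,T]$.
\begin{enumerate}
\item[(i)] Two extremals with the same values of $y(s)$ and $p(s)$ coincide.
\item[(ii)] Let $R=\infty$, and let $\HH h=0$ at an extremal. Let $(z,r)$ be the derivative of $(y,p)$ in the direction $h$. If $z(s)=r(s)=0$, then $h=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $z=y-\tilde y$ and $r=p-\tilde p$. The states and the adjoint states are bounded in $V$, and the controls are bounded in $W$. Since $P_R$ is Lipschitz, \eqref{eq:ext} gives $|g-\tilde g|_W\le C(|z|+|r|)$. By \eqref{eq:B2},
\[
|B^*(y,p)-B^*(\tilde y,\tilde p)|\le C|Ap||z|_V+C|A\tilde y||r|_V .
\]
The other terms of $F$ are Lipschitz from bounded subsets of $O_K\times V\times W$ into $H$. Together with \eqref{eq:S}, \eqref{eq:Nlip} and \eqref{eq:p}, this gives \eqref{eq:uc} with $a=C(1+|Ay|+|A\tilde y|+|Ap|)$. By Theorem \ref{thm:uc}, $z=r=0$, and so $g=\tilde g$.

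(ii) By \eqref{eq:hess}, $|h|_W\le C(|z|+|r|)$ almost everywhere. Differentiate \eqref{eq:S} and \eqref{eq:p} in the direction $h$. The same estimates give \eqref{eq:uc} with $a=C(1+|Ay|+|Ap|)$. Hence $z=r=0$, and $h=0$.
\end{proof}

\subsection{Uniqueness of the optimal control}

\begin{theorem}\label{thm:unique}
For each $T>0$, the optimal control is unique for almost every $y_0$. The initial states with this property form a dense $G_\delta$ subset of $V\cap\M$.
\end{theorem}

\begin{proof}
We omit $T$ from the notation. Fix $u_0\ne0$. Since $\mathcal O(u_0)$ is compact, there are a ball $\mathcal B$ about $u_0$ and a neighbourhood $\mathcal N$ of $\mathcal O(u_0)$ such that $\mathcal B\times\mathcal N\subset\DD$ and $D_uj$ is bounded there. After shrinking $\mathcal B$, we have $\mathcal O(u)\subset\mathcal N$ for all $u\in\mathcal B$. For $u,\tilde u\in\mathcal B$ and $g\in\mathcal O(u)$,
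\[
\Phi(\tilde u)-\Phi(u)\le j(\tilde u,g)-j(u,g)\le C|\tilde u-u|_V .
\]
Thus $\Phi$ is locally Lipschitz.

By a theorem of Phelps \cite{Ph}, a locally Lipschitz real function on an open subset of a separable Banach space is G\^ateaux differentiable outside a set that is null for every nondegenerate Gaussian measure. Let $u$ be a point of differentiability of $\Phi$, and let $g\in\mathcal O(u)$. The function $j(\cdot,g)-\Phi$ is nonnegative and vanishes at $u$. By \eqref{eq:grad},
\[
\ip{p(0)}\zeta=|u|\,D\Phi(u)\zeta\qquad\text{for all }\zeta\in V .
\]
So all optimal controls have the same $y(0)$ and $p(0)$. They coincide by Theorem \ref{thm:first} and Lemma \ref{lem:rigid}(i).

Finally, by Theorem \ref{thm:exist}, the set where $\mathcal O(y_0)$ has diameter at least $1/k$ is closed for every $k$.
\end{proof}

\subsection{Second order optimality conditions}

\begin{theorem}\label{thm:second}
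Let $R=\infty$ and $T>0$.
\begin{enumerate}
\item[(i)] If $U$ is locally optimal, then $\HH\ge0$ at $U$. Moreover, for each $s\in(0,T)$ there is $c>0$ such that $\ip{\HH h}h_\UU\ge c|h|_\UU^2$ for all $h\in\UU$ vanishing on $(0,s)$.
\item[(ii)] For almost every $y_0$, the operator $\HH$ is invertible at every extremal. For such $y_0$, only finitely many extremals have cost below any given level, and an admissible control is locally optimal if and only if it is an extremal with $\HH\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The Hessian is nonnegative at a local minimum. Its compression to the controls vanishing on $(0,s)$ is a nonnegative compact perturbation of the identity. It is therefore enough to show that $\ip{\HH h}h_\UU=0$ forces $h=0$ for such controls.

Since $\HH\ge0$ on all of $\UU$, this equality gives $\HH h=0$. On $[0,s]$ we have $h=0$ and hence $z=0$. There \eqref{eq:hess} reduces to $\Pi_yA^{-\sigma}r=0$. Differentiating $\ip py=0$ gives $\ip ry=-\ip pz=0$ on $[0,s]$. By Lemma \ref{lem:Pi}(ii), $r=0$ on $[0,s]$. Lemma \ref{lem:rigid}(ii) now gives $h=0$.

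(ii) We first show that $D_{(u,g)}G:V\times\UU\to\UU$ is onto at each extremal. Its range contains that of $\HH$, so it is closed and of finite codimension. Let $h$ be orthogonal to the range. Then $\HH h=0$. By \eqref{eq:grad} and the symmetry of second derivatives,
\[
0=\ip{D_uG\,\zeta}h_\UU=|u|^{-1}\ip{r(0)}\zeta\qquad\text{for all }\zeta\in V .
\]
Thus $r(0)=0$. Since also $z(0)=0$, Lemma \ref{lem:rigid}(ii) gives $h=0$.

Let $\gamma$ be as in Definition \ref{def:ae}. Take an orthonormal basis of $V$ that diagonalizes its covariance, and let $V_n$ be the span of the first $n$ vectors. Then $\gamma$ is the product of a measure on $V_n^\perp$ and an absolutely continuous measure on $V_n$. Let $Z_n$ be the set of zeros $(u,g)$ of $G$ at which $DG$ maps $V_n\times\UU$ onto $\UU$. The range of $\HH$ has finite codimension and $\bigcup_nV_n$ is dense, so every zero lies in some $Z_n$.

Fix $v\in V_n^\perp$. The restriction of $DG$ to $V_n\times\UU$ is Fredholm of index $n$. Hence
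\[
\{(u,g)\in Z_n:u\in v+V_n\}
\]
is a second countable smooth manifold of dimension $n$. Its projection to $v+V_n$ is critical exactly where $\ker\HH\ne\{0\}$. By Sard's theorem, the critical values are Lebesgue null.

Let $E_n$ be the set of $u$ for which $\HH$ is singular at some $(u,g)\in Z_n$. It is the projection of a Borel set, so it is universally measurable. By Fubini's theorem, $\gamma(E_n)=0$. The union over $n$ gives the first assertion.

Fix $u\notin\bigcup_nE_n$ and consider the extremals of cost at most $c$. Their states and adjoint states are bounded in $X_T$, by \eqref{eq:apriori} and Lemma \ref{lem:lin}, and so are relatively compact in $C([0,T];H)$. By \eqref{eq:ext} and Lemma \ref{lem:limit}, these extremals form a compact subset of $\UU$. Each is isolated because $\HH$ is invertible, so there are finitely many. Finally, an invertible nonnegative $\HH$ is coercive, and Taylor's formula then gives local optimality.
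\end{proof}

\subsection{A necessary and sufficient condition}
For $R=\infty$, let $\GG$ be the set of $\theta\in\Theta$ that have exactly one optimal control $U_\theta$, and for which $\HH$ is invertible at $U_\theta$. Let $p_\theta$ be the corresponding tangential adjoint state.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\Omega$ be $\mathbb T^2$ or a smooth bounded domain, let $W$ be $H$ or $V$, and let $\nu>0$ and $R=\infty$.
\begin{enumerate}
\item[(i)] The set $\GG$ is open, and $U_\theta$ and $\Phi(\theta)$ are analytic on it. For $(T,y_0)\in\GG$ with $|y_0|=1$, the derivative $D_u\Phi(T,y_0)$ is represented in the product of $H$ by $\nabla\Phi(T,y_0):=p_{(T,y_0)}(0)\in V$.
\item[(ii)] For each $\theta\in\GG$ there is $c>0$ such that every admissible pair satisfies
\[
J(y,U)\ge\Phi(\theta)+c\,|U-U_\theta|_\UU^2 .
\]
\item[(iii)] For each $T>0$, the set $\{y_0\in V\cap\M:(T,y_0)\in\GG\}$ is open and dense in $V\cap\M$ and contains almost every $y_0$.
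\item[(iv)] Let $T>0$ and $y_0\in V\cap\M$ be arbitrary. An admissible pair $(y,U)$ is optimal if and only if $(T-t,y(t))\in\GG$ for every $t\in(0,T)$ and
\begin{equation}\label{eq:feedback}
U(t)=-\Pi_{y(t)}A^{-\sigma}\nabla\Phi\big(T-t,y(t)\big)\quad\text{for a.e. }t\in(0,T).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\theta_0\in\GG$. By the implicit function theorem, the zeros of $G$ near $(\theta_0,U_{\theta_0})$ form an analytic graph $g=g(\theta)$, along which $\HH$ is invertible. For $\theta$ near $\theta_0$, every optimal control is close to $U_{\theta_0}$ by Theorem \ref{thm:exist}, and is a zero of $G$. Hence it equals $g(\theta)$. So $\GG$ is open, and $U_\theta$, $p_\theta$ and $\Phi(\theta)=j(\theta,U_\theta)$ are analytic. The formula for $D_u\Phi$ follows from \eqref{eq:grad} and $G(\theta,U_\theta)=0$.

(ii) Otherwise there are $g_n\ne U_\theta$ with
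\[
j(\theta,g_n)\le\Phi(\theta)+\tfrac1n|g_n-U_\theta|_\UU^2 .
\]
Since $j(\theta,g)\ge\frac12|g|_\UU^2$, the sequence is bounded, and therefore minimizing. By Theorem \ref{thm:exist}, $g_n\to U_\theta$. At $U_\theta$ the operator $\HH$ is nonnegative and invertible, hence coercive. Taylor's formula gives a contradiction.

(iii) This follows from (i) and Theorems \ref{thm:unique} and \ref{thm:second}(ii).

(iv) \emph{Necessity.} Let $(y,U)$ be optimal and let $0<s<T$. Admissible pairs can be concatenated, so the restriction of $(y,U)$ to $[s,T]$ is optimal for $(T-s,y(s))$.

Take any optimal pair for $(T-s,y(s))$, and let it follow $(y,U)|_{[0,s]}$. The result $(\tilde y,\tilde U)$ is optimal on $[0,T]$, so both $U$ and $\tilde U$ are extremals. On $[0,s]$ their states and controls agree, and \eqref{eq:ext} gives $\Pi_yA^{-\sigma}(p-\tilde p)=0$ there. By Lemma \ref{lem:Pi}(ii), $p=\tilde p$ on $[0,s]$. Lemma \ref{lem:rigid}(i) gives $\tilde U=U$. Thus $(T-s,y(s))$ has only one optimal control.

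The Hessian of this shorter problem is the compression of $\HH$ to the controls vanishing on $(0,s)$. It is invertible by Theorem \ref{thm:second}(i). Hence $(T-s,y(s))\in\GG$. The adjoint state of the shorter problem is the restriction of $\lambda$, so $p(s)=\nabla\Phi(T-s,y(s))$. Now \eqref{eq:feedback} is \eqref{eq:ext}.

\emph{Sufficiency.} Let $(y,U)$ be admissible and satisfy the two conditions. Fix $s\in(0,T)$, and let $(\tilde y,\tilde U)$ be the optimal pair on $[s,T]$ with $\tilde y(s)=y(s)$. By necessity, it also obeys \eqref{eq:feedback}. By the proof of (i), the feedback is locally Lipschitz from the $V$ norm to the $W$ norm.

Suppose that $y(t_0)=\tilde y(t_0)$ for some $t_0\in[s,T)$. Since $(T-t_0,y(t_0))\in\GG$, estimate \eqref{eq:Nlip} shows that $z=y-\tilde y$ satisfies $|z'+\nu Az|\le a|z|_V$, with $a\in L^2$, on a right neighbourhood of $t_0$. By \eqref{eq:stokes} and Gronwall's inequality, $z=0$ there. By continuity, $y=\tilde y$ on $[s,T]$, and so $U=\tilde U$ there. Therefore
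\[
\frac12\int_s^T\big(|y|_V^2+|U|_W^2\big)\,dt=\Phi(T-s,y(s)).
\]
Let $s\to0$. Since $\Phi$ is continuous, $J(y,U)=\Phi(T,y_0)$.
\end{proof}

\subsection{The exceptional set}
We use two facts about subanalytic sets \cite{BM}. Consider finitely many functions that are analytic near compact cubes. By Gabrielov's theorem of the complement, any set defined from them by equalities, inequalities, Boolean operations and quantifiers over those cubes is subanalytic. Also, a subanalytic subset of an interval is locally a finite union of points and intervals.

\begin{theorem}\label{thm:tame}
Let $R=\infty$. If $\xi\mapsto\theta(\xi)$ is an analytic map from an open subset of $\mathbb R^d$ into $\Theta$, then $\{\xi:\theta(\xi)\notin\GG\}$ is closed and subanalytic in that open set. For almost every $y_0$, the set $\{T>0:(T,y_0)\notin\GG\}$ is locally finite in $(0,\infty)$.
\end{theorem}

\begin{proof}
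Closedness follows from Theorem \ref{thm:main}(i). Fix $\xi_0$ and $g_0\in\mathcal O(\theta(\xi_0))$. Let $Z$ be the finite-dimensional kernel of $\HH$ at $g_0$, and let $Q$ be the orthogonal projection onto $Z^\perp$. By the implicit function theorem, the solutions of $QG(\theta(\xi),g)=0$ near $(\xi_0,g_0)$ form an analytic family
\[
g=\psi(\xi,\eta)\in g_0+\eta+Z^\perp,\qquad\eta\in Z .
\]
Along it $Q\HH|_{Z^\perp}$ is invertible. By the Schur complement formula, $\HH$ is invertible if and only if the analytic function
\[
\Delta(\xi,\eta)=\det D_\eta\big[(I-Q)G(\theta(\xi),\psi(\xi,\eta))\big]
\]
is nonzero. If $Z=\{0\}$, we take $\Delta=1$.

Restrict $\eta$ to a small compact cube. By Theorem \ref{thm:exist}, finitely many such families $\psi_i$ contain all optimal controls, for all $\xi$ in a small cube about $\xi_0$. These controls correspond exactly to the pairs $(i,\eta)$ that minimize $j(\theta(\xi),\psi_i(\xi,\eta))$. Hence $\theta(\xi)\in\GG$ if and only if any two minimizing pairs $(i,\eta)$ and $(k,\tilde\eta)$ satisfy
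\[
|\psi_i(\xi,\eta)-\psi_k(\xi,\tilde\eta)|_{L^2(0,1;W)}^2=0\quad\text{and}\quad\Delta_i(\xi,\eta)\ne0 .
\]
This condition has the form described above, which proves subanalyticity.

By Theorem \ref{thm:main}(iii) and Fubini's theorem, for almost every $y_0$ the exceptional horizons form a Lebesgue null set. This set is subanalytic, so it is locally finite.
\end{proof}

Finally, we show that exceptional initial states do occur.

\begin{theorem}\label{thm:sharp}
Let $\Omega=\mathbb T^2$, and let $\nu,T>0$ and $R\in(0,\infty]$ be arbitrary. Put
\[
\phi_k=\frac1{\pi\sqrt2}\,(\sin kx_2,\,0).
\]
For every sufficiently large integer $k$, the problem with $y_0=\phi_k$ has at least two optimal controls. For this initial state, $U=0$ is an extremal but is not optimal.
\end{theorem}

\begin{proof}
The fields $\phi_k$ are orthonormal, $A\phi_k=k^2\phi_k$, and $B$ vanishes on their span. The control $U=0$ gives $y\equiv\phi_k$, with cost $Tk^2/2$. By \eqref{eq:normal}, the solution of \eqref{eq:lambda} is a scalar multiple of $\phi_k$ at each time. So $p=0$, and $U=0$ is an extremal.

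Now consider
\[
y=\phi_k\cos\vartheta+\phi_1\sin\vartheta,\qquad U=c(t)\,(\phi_1\cos\vartheta-\phi_k\sin\vartheta).
\]
This control is tangent, and the state equation reduces to
\[
\vartheta'=\nu(k^2-1)\sin\vartheta\cos\vartheta+c,\qquad\vartheta(0)=0 .
\]
Let $\varepsilon=\min\{1,R\}$. Take $c=\varepsilon/k$ until $\vartheta$ reaches $\pi/4$, and $c=0$ afterwards. Then $|U|_W\le\varepsilon$, so the pair is admissible. On $[0,\pi/4]$ we have $\sin\vartheta\cos\vartheta\ge\vartheta/2$. Hence, until $\pi/4$ is reached,
\[
\vartheta(t)\ge\frac\varepsilon{k\beta}\big(e^{\beta t}-1\big),\qquad\beta=\frac{\nu(k^2-1)}2 .
\]
For large $k$, the value $\pi/4$ is therefore reached before time $T/2$. After that, $\vartheta$ stays in $[\pi/4,\pi/2)$. Since $|y|_V^2=k^2-(k^2-1)\sin^2\vartheta$, we get for large $k$
\begin{equation}\label{eq:better}
\Phi(T,\phi_k)\le\frac{Tk^2}2-\frac{T(k^2-1)}8+\frac T2<\frac{Tk^2}2 .
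\end{equation}
So $U=0$ is not optimal.

The problem is invariant under all translations in $x_1$ and under translation by $2\pi/k$ in $x_2$. If the optimal pair were unique, it would be invariant as well. Its state would then contain only the wave vectors $(0,k\ell)$ with $\ell\ne0$. This gives $|y(t)|_V^2\ge k^2$ for all $t$, which contradicts \eqref{eq:better}.
\end{proof}

\end{document}
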